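# Optimal Completion of Sign Matrices with One Gaussian Factor and an Arbitrary Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless one-bit matrix completion: predicting the $n\times m$ matrix $A_{ij}=\operatorname{sign}(\theta_i^\top y_j)$ from entries revealed independently with probability $q$. The unobserved column vectors $y_j$ are Gaussian. The unobserved row vectors $\theta_i$ are arbitrary unit vectors, subject to no rank, incoherence or conditioning assumption. Let $N=q\min\{n,m\}$, and let $\tau_k$ be the root mean square distance of the rows from their best $k$-dimensional subspace. We give a polynomial-time algorithm that mispredicts a fraction $\tilde O(\min_k\{\tau_k+k/N+(k/m)^{1/5}\})$ of the entries. In rank $k$, it reaches error $\varepsilon$ from $\tilde O((n+m)k/\varepsilon)$ entries once $m\ge\tilde\Omega(k/\varepsilon^5)$, whereas margin bounds require order $(n+m)k/\varepsilon^3$. For anisotropic Gaussian rows we prove a matching lower bound for every spectrum of stable rank at least three. This determines the optimal error as $\tilde\Theta(\min_k\{\tau_k+k/N\})$ when $m\ge N^5$, and does the same for link prediction in sparsely observed anisotropic random geometric graphs. The algorithm uses its current predictions as a control variate and inverts the arcsine law to second order on a data-dependent subspace.

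## 1 Introduction

One-bit matrix completion is a standard model for binary ratings, test responses and links. Row $i$ has a latent vector $\theta_i$, column $j$ has a latent vector $y_j$, and the learner sees a random subset of the signs
$$A_{ij}=\operatorname{sign}(\theta_i^\top y_j),\qquad i\in[n],\ j\in[m].$$
A completion $\hat A$ is judged by $\operatorname{err}(\hat A)=\frac1{nm}|\{(i,j):\hat A_{ij}\ne A_{ij}\}|$. If each entry is seen with probability $q$, the relevant sample size is $N=q\min\{n,m\}$.

The statistical side is understood in exact rank $k$. By the sign-pattern count of [17], every rank-$k$ matrix that agrees with the observed signs has error $\tilde O(k/N)$ with high probability.

The computational side is harder, since finding such a matrix is a nonconvex problem. Convex relaxations come with slower rates. Analyses of spectral embeddings use the randomness of both factors, and the sign nonlinearity can hide directions with small singular values.

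We address both sides in a model where only one factor is random.

**Assumption 1.** The rows $\theta_1,\dots,\theta_n$ of $\Theta\in\mathbb R^{n\times d}$ are fixed unit vectors, and $y_1,\dots,y_m$ are i.i.d. $\mathcal N(0,I_d)$. Each $A_{ij}$ is observed independently with probability $q$. The learner knows $q$ but not $d$, $\Theta$ or the $y_j$.

An unknown column covariance can be absorbed into $\Theta$, and normalizing the rows changes no sign. We measure approximate rank by
$$\tau_k^2=\frac1n\sum_{l>k}\sigma_l(\Theta)^2 .$$

### 1.1 Related Works

**Completion from binary entries.** Likelihood methods [2, 3, 5] estimate the real matrix behind the signs. They rely on noise as a dither, and their bounds diverge as the noise vanishes. Max-margin factorization [18] needs no noise. In rank $k$, an $O(\gamma)$ fraction of our entries have margin below $\gamma$, so optimistic margin bounds [19] give error $\tilde O(\gamma+k/(N\gamma^2))$. The best choice of $\gamma$ gives $\tilde O((k/N)^{1/3})$. We know of no better polynomial-time guarantee for general $k$ under Assumption 1.

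**Random geometric graphs.** Spectral methods recover isotropic latent vectors from thresholded inner products [1, 7, 12]. Mao and Zhang [14] prove impossibility results for these graphs and for one-bit completion. They list optimal rates and anisotropic latent distributions as open problems. Mao and Muthukumar [13] recently analyzed spectral recovery for anisotropic Gaussian vectors, and note that their rate is not instance-wise optimal. These recovery results concern inner products in a fully observed graph. Our result for graphs concerns the edges of a sparsely observed one.

**Techniques.** If the $y_j$ were known, each row would be a one-bit regression problem. Binary iterative hard thresholding [9] then improves an error $\varepsilon$ to about $\sqrt{k\varepsilon/N}$ in one step, as shown by Matsumoto and Mazumdar [15]. Our iteration reproduces their recursion without access to the covariates. We also use singular value thresholding [4], degree normalization [11], and the arcsine law as in one-bit covariance estimation [6]. Repeated refitting of residuals appears in incoherence-free completion of real matrices [10].

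### 1.2 Our Contributions

Can the rate $k/N$ be attained efficiently when the row factor is arbitrary? What replaces it when the matrix has full rank and a decaying spectrum? We give the following answers.

- A polynomial-time algorithm has error $\tilde O(\tau_k+k/N+(k/m)^{1/5})$ for all $k$ simultaneously and every $\Theta$ (Theorem 1).
- It also estimates the row vectors. Under probit noise, its bound improves as the noise decreases (Theorem 2).
- For anisotropic Gaussian rows, the first two terms are necessary for each individual spectrum of stable rank at least three (Theorem 3).

We do not claim that the third term is necessary. Our optimality statements hold when there are enough columns to make it negligible.

**Notation.** Let $n_\wedge=\min\{n,m\}$, $n_\vee=\max\{n,m\}$ and $\ell=\log(n+m)$. The symbols $\lesssim,\asymp$ hide universal constants, while $\lessapprox,\tilde O,\tilde\Omega,\tilde\Theta$ also hide a universal power of $\ell$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{(k)}$ for the sum of the $k$ largest singular values. The entrywise product is $\circ$. We set $\operatorname{sign}(0)=1$ and pad $\Theta$ with zero columns so that $d\ge k$.

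**Overview.** Section 2 presents the algorithm and its guarantees, Section 3 treats optimality, and Section 4 concludes. The proofs are in Appendices A and B, and auxiliary facts are in Appendix C.

## 2 Completion from Signs

Given a target dimension $k$, set
$$\kappa=\max\Big\{\frac kN,\Big(\frac km\Big)^{1/5}\Big\},\qquad L=\lceil\ell\rceil,\qquad p=\frac{k}{(L+3)\kappa n_\wedge},$$
$$T=\lceil\log_2\log_2(n+m)\rceil,\qquad m_0=\Big\lfloor\frac m{2T}\Big\rfloor .$$
Our bounds are trivial unless $n+m$ is large and $\kappa\le\ell^{-3}$, so we assume both.

Since $p\le q/(L+3)$, we can extract from the observed set $L+3$ independent Bernoulli$(p)$ masks
$$\Omega^{\rm fit},\ \Omega^{\rm svd},\ \Omega^0,\dots,\Omega^L .$$
To do so, give each observed entry each nonzero membership pattern with $1/q$ times its product probability, and give it the zero pattern otherwise.

The algorithm maintains a subspace $W\subset\mathbb R^n$ of dimension at most $k$. To **predict column $j$ from $W$**, it solves the linear program
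$$\min_{z\in W}\ \sum_{i}\Omega^{\rm fit}_{ij}(1-A_{ij}z_i)_+ \tag{1}$$
and returns $\hat A_{ij}=\operatorname{sign}(z_i)$. The next routine improves the subspace. It uses the Taylor coefficients of $f(h)=\sin(\pi h/2)=\sum_{u\ge1}c_uh^u$ and a large universal constant $C_0\ge1$.

**Algorithm 1 (one refinement).** The input is $W$ and a block of $m_0$ columns. The matrix $A$ and the masks are restricted to this block.

1. *Control variate.* Predict the block from $W$, obtaining $\hat A$. For $s\in\{{\rm svd},0,\dots,L\}$, put
$$\tilde A^s=\hat A+p^{-1}\Omega^s\circ(A-\hat A).$$
2. *Weights.* Let $\hat e_i$, $\hat e^j$ and $\hat e$ count the mistakes seen through $\Omega^{\rm svd}$ in row $i$, in column $j$ and in total. Put
$$\gamma=\frac{\hat e}{\min\{n,m_0\}}+\frac{kn_\vee}{n_\wedge}+\ell,\qquad a_i=1+\frac{\hat e_i}\gamma,\qquad b_j=1+\frac{\hat e^j}\gamma,$$
$$D=\operatorname{diag}(a_i^{-1/2}),\qquad \mu=C_0\sqrt{\gamma\ell}/p .$$
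3. *Thresholding.* For $g\ge0$, let $J_g=\{j:2^g\le b_j<2^{g+1}\}$ and $\mu_g=2^{(g+1)/2}\mu$. For the submatrix of $D\tilde A^{\rm svd}$ with columns $J_g$, keep the singular pairs whose value exceeds $2\mu_g$. Let $Q_g$ project onto the span of the kept right vectors, and let $Q=\bigoplus_gQ_g$. Let $S$ project onto the span of the kept left vectors of all groups.
4. *Gram estimate.* Let $P^0=\tilde A^0(\tilde A^0)^\top/m_0$, and $P^s=\tilde A^sQ(\tilde A^s)^\top/m_0$ for $1\le s\le L$. Put $F_{ii}=1$ and, for $i\ne i'$,
$$F_{ii'}=\sum_{u=1}^Lc_u\big(uP^0_{ii'}-(u-1)P^u_{ii'}\big)\prod_{s=1}^{u-1}P^s_{ii'}. \tag{2}$$
5. *Output.* Keep the $k$ largest eigenvalues of $B=SDFDS$ and replace any negative ones by zero. Factor the resulting matrix as $XX^\top$ with $X\in\mathbb R^{n\times k}$. Return $W^+=\operatorname{range}(DX)$ and $\hat\Theta=D^{-1}X$.

**Algorithm 2 (completion).** Divide the columns into two halves. In each half, start from $W_0=\{0\}$ and apply Algorithm 1 successively to $T$ disjoint blocks. Predict each half from the final subspace of the other half.

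Beyond arithmetic, the algorithm uses only polynomially many linear programs and matrix decompositions of polynomial size.

### 2.1 Prediction Error

**Theorem 1 (Completion).** *Under Assumption 1, Algorithm 2 with parameter $k$ satisfies*
$$\mathbb E\operatorname{err}(\hat A)\lessapprox\tau_k+\frac kN+\Big(\frac km\Big)^{1/5}.$$
*If $k$ is selected on held-out entries, the bound holds with the minimum over $k\ge1$.*

**Remark 1.** Suppose $\Theta$ has rank $k$ and $m\ge\tilde\Omega(k/\varepsilon^5)$. Then $\tilde O((n+m)k/\varepsilon)$ entries suffice for error $\varepsilon$. This is the sample size of exhaustive search [17], and it saves a factor $\varepsilon^{-2}$ over the margin bound. The rows may be clustered at many scales or lie on a curve, and the nonzero singular values may be arbitrarily small.

### 2.2 Estimation of the Rows

Let $\hat\theta_i$ be row $i$ of the last $\hat\Theta$ computed in the first half, projected onto the unit ball. For any fixed $V\in\mathbb R^{d\times k}$ with orthonormal columns, write
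$$\Theta_1=\Theta V,\quad \Theta_2=\Theta(I-VV^\top),\quad \tau^2=\frac{\|\Theta_2\|_F^2}n,\quad \zeta^2=\frac{\|\Theta_2\Theta_2^\top\|_{(k)}}n\le\tau^2. \tag{3}$$

**Theorem 2 (Row recovery).** *Under Assumption 1, for every such $V$,*
$$\mathbb E\min_{O\in O(k)}\frac1n\sum_{i=1}^n\|\hat\theta_i-OV^\top\theta_i\|\lessapprox\zeta+\sqrt{\kappa\tau}+\kappa .$$

**Remark 2.** Giving each row a private coordinate produces the probit factor model
$$A_{ij}=\operatorname{sign}\Big(\sqrt{1-\sigma_i^2}\,u_i^\top y_j+\sigma_i\xi_{ij}\Big),$$
with unit vectors $u_i\in\mathbb R^k$, standard Gaussian $\xi_{ij}$, and unknown noise levels $\sigma_i\le\sigma\le1$. Here $\tau\le\sigma$ and $\zeta\le\sigma\sqrt{k/n}\le\sqrt{\sigma\kappa}$. The loadings are therefore recovered with error $\tilde O(\sqrt{\sigma\kappa}+\kappa)$. For $\kappa=k/N$, this has the form of the minimax rate for estimating a direction in logistic regression with *observed* Gaussian covariates [8].

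### 2.3 Technical Overview

We measure a subspace by its hinge risk on a fresh column,
$$\rho(W)=\mathbb E_y\min_{z\in W}\frac1n\sum_{i=1}^n\big(1-\operatorname{sign}(\theta_i^\top y)z_i\big)_+\le1 .$$
Both theorems follow from the proof of the contraction
$$\mathbb E\rho(W^+)\lessapprox\sqrt{\kappa\rho(W)}+\tau+\kappa. \tag{4}$$

**Finding a subspace that contains the signal.** Each $\tilde A^s$ is unbiased for $A$, and its noise is supported on the current mistakes. After weighting, the normalized operator norm of this noise is at most some $\nu$ with $k\nu^2\approx\kappa\rho(W)+\kappa^2$. Gaussianity makes $\Theta_1$ approximately a linear combination of the columns of $A$. Hence the range of $S$ contains $D\Theta_1$ up to error about $\sqrt k\,\nu$.

**Reducing its dimension.** The range of $S$ also contains nonlinear functions of the rows. Its dimension can approach $\nu^{-2}$, which is too large for (1). The arcsine law $\Theta\Theta^\top=f(\mathbb EAA^\top/m_0)$ identifies the linear part. A singular value of size $\nu$ contributes only $\nu^2$ to this Gram matrix, so we need second-order accuracy. Formula (2) estimates the tangent approximation to $f$ around $AQA^\top/m_0$. Its bias is of order $\nu^2$ up to logarithms, and compression by $S$ makes its variance small.

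## 3 Optimality for Every Spectrum

We now let both factors be Gaussian. For any two covariance matrices, a singular value decomposition reduces the model to
$$A_{ij}=\operatorname{sign}(x_i^\top\Lambda y_j),\qquad x_i,y_j\sim \mathcal N(0,I_d), \tag{5}$$
where $\Lambda=\operatorname{diag}(\lambda_1\ge\lambda_2\ge\cdots\ge0)$ and $\sum_l\lambda_l^2=1$. Define
$$\varepsilon_*=\min_{k\ge1}\Big\{\Big(\sum_{l>k}\lambda_l^2\Big)^{1/2}+\frac kN\Big\}.$$

**Theorem 3 (Optimal error).** *In model (5), suppose $\lambda_1^2\le1/3$, $q\le1/2$ and $N\ge1$.*

1. *Every estimator, even one that knows $\Lambda$, has $\mathbb E\operatorname{err}\gtrsim\varepsilon_*/\ell$.*
2. *If $m\ge N/\varepsilon_*^4$, Algorithm 2 with held-out selection of $k$ has $\mathbb E\operatorname{err}\lessapprox\varepsilon_*$. The condition holds in particular if $m\ge N^5$.*

*Both bounds also hold, the upper bound in polynomial time, for the graph $A_{ij}=\operatorname{sign}(v_i^\top v_j)$ on $n$ i.i.d. points $v_i\sim \mathcal N(0,\Sigma)$ with each pair observed with probability $q$. Here $m=n$ and the $\lambda_l$ are the eigenvalues of $\Sigma/\|\Sigma\|_F$.*

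**Remark 3.** If $\lambda_l^2\asymp l^{-2\alpha-1}$ for a fixed $\alpha>0$, then $\varepsilon_*$ is of order $N^{-\alpha/(\alpha+1)}$. Exponential decay gives $\tilde\Theta(1/N)$. A flat spectrum of rank $k\ge3$ gives $\varepsilon_*\asymp\min\{1,k/N\}$, so the sample size in Remark 1 is optimal up to logarithms.

## 4 Conclusion

With polynomially many columns, one Gaussian factor suffices to complete a sign matrix efficiently at the optimal rate, whatever the geometry of the other factor. The term $(k/m)^{1/5}$ prevents us from reaching the optimal rate for densely observed square matrices, and whether it can be removed remains open. Nonzero thresholds and non-Gaussian columns are also open, since both change the arcsine law.

## Appendix A. Proof of Theorems 1 and 2 (Completion and Row Recovery)

Our parameter choices and standing assumptions give
$$\frac m\ell\le\frac m{4T}\le m_0\le m,\qquad pm_0\ge1,\qquad \frac\kappa k\le\frac1{pn_\wedge}\lessapprox\frac\kappa k,\qquad \frac1m\le\frac{\kappa^5}k. \tag{6}$$

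Fix $V$ as in (3) and consider one call to Algorithm 1. The input $W$ is independent of the block and its masks, so we treat it as fixed. The definition of $\gamma$ ensures
$$\|D\|\le1,\qquad\sum_ia_i\le2n,\qquad\sum_jb_j\le2m_0. \tag{7}$$
Lemma 7, applied with $X_0=SD\Theta_1$, gives the decomposition
$$\Delta^2:=\min_{O\in O(k)}\frac{\|XO-D\Theta_1\|_F^2}n\lesssim\underbrace{\frac{\|(I-S)D\Theta_1\|_F^2}n}_{T_1}+\underbrace{\frac{\|SD(F-\Theta_1\Theta_1^\top)DS\|_{(k)}}n}_{T_2}. \tag{8}$$

### A.1 Prediction and thresholding

**Lemma 1 (Predicting a column).** *The expected fraction of mistakes in a column predicted from $W$ is at most*
$$2\rho(W)+\frac{2k\log(n+1)}{np}\lessapprox\rho(W)+\kappa.$$

*Proof.* Condition on $y_j$. By Sauer's lemma, the vectors of $W$ have at most $(n+1)^k$ sign patterns. The number of mistakes seen through $\Omega^{\rm fit}$ is at most the optimal value of (1). Evaluating (1) at the minimizer of the full hinge loss shows that this value has mean at most $p\min_{z\in W}\sum_i(1-A_{ij}z_i)_+$. Apply Lemma 5 and average over $y_j$. ∎

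Let $e_i$, $e^j$ and $e$ be the true mistake counts in row $i$, in column $j$ and in the whole block. Put $\nu=\mu/\sqrt{nm_0}$.

**Lemma 2 (Thresholding).** *We have*
$$\nu^{-2}\le\min\{k/\kappa^2,\ (pm_0)^2\},\qquad k\,\mathbb E\nu^2\lessapprox\kappa\rho(W)+\kappa^2. \tag{9}$$
*There is an event $\mathcal E$ of probability $1-O((n+m)^{-2})$, not depending on $\Omega^0,\dots,\Omega^L$, on which:*

*(a) $pe_i\lesssim\gamma a_i$ for all $i$, and $\|V^\top y_j\|^2\lesssim k\ell$ for all $j$;*

*(b) $\operatorname{tr}S\le\operatorname{tr}Q\le\nu^{-2}$;*

*(c) every matrix $Z$ with $m_0$ rows, each of norm at most one, satisfies*
$$\|(I-S)DAZ\|_F+\|DA(I-Q)Z\|_F\lesssim\ell\nu\sqrt n\,m_0 .$$

*Proof.* We have $\nu^2=C_0^2\gamma\ell/(p^2nm_0)$ and $\gamma\ge kn_\vee/n_\wedge$. Hence $\nu^2\ge k/(pn_\wedge)^2$ and $\nu^2\ge\ell/(p^2mm_0)$. With (6), this proves the first part of (9). Lemma 1 gives $\mathbb E\hat e\lessapprox pnm_0(\rho(W)+\kappa)$, so
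$$\mathbb E\nu^2\lessapprox\frac{\rho(W)+\kappa}{pn_\wedge}+\frac k{(pn_\wedge)^2}.$$
This proves the second part.

Now condition on the $y_j$ and on $\hat A$. Define $\bar\gamma,\bar a_i,\bar b_j$ by replacing the observed counts with their means $pe,pe_i,pe^j$. By Lemma 4(ii), with the stated probability,
$$\gamma\asymp\bar\gamma,\qquad a_i\asymp\bar a_i,\qquad b_j\asymp\bar b_j\qquad\text{for all }i,j.$$
This gives the first claim of (a). The second is a chi-square tail bound.

The entries of $\Xi=\tilde A^{\rm svd}-A$ are independent, centered and bounded by $2/p$. Their variances are at most $(4/p)\mathbf 1\{\hat A_{ij}\ne A_{ij}\}$. After division by $\sqrt{\bar a_i\bar b_j}$, the variances sum to at most $4\bar\gamma/p^2$ in each row and each column. Since $\bar\gamma\ge\ell$, Lemma 4(iii) and the comparability of the weights give, with the stated probability,
$$\|D\,\Xi\operatorname{diag}(b_j^{-1/2})\|\le\mu .$$

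Use a subscript $g$ for restriction to $J_g$. Then $\|D\Xi_g\|\le\mu_g$. By Weyl's inequality, $DA_g$ has at least $\operatorname{tr}Q_g$ singular values above $\mu_g$. Thus $\operatorname{tr}Q_g\le\|DA_g\|_F^2/\mu_g^2\le n|J_g|/\mu^2$, and summing proves (b).

The discarded singular values are at most $2\mu_g$. Hence $(I-S)DA_g$ and $DA_g(I-Q_g)$ both have operator norm at most $3\mu_g$. Each term in (c) is therefore at most $3\sum_g\mu_g\sqrt{|J_g|}$. There are $O(\ell)$ nonempty groups, and $|J_g|\le2^{1-g}m_0$ by (7). The sum is $O(\ell\mu\sqrt{m_0})=O(\ell\nu\sqrt n\,m_0)$. ∎

### A.2 Bounding $T_1$ (subspace term)

Let $Y\in\mathbb R^{m_0\times k}$ have rows $V^\top y_j$. By Lemma 4(i) and the independence of the columns,
$$\mathbb E\Big\|\Theta_1-\sqrt{\frac\pi2}\,\frac{AY}{m_0}\Big\|_F^2\le\frac{\pi nk}{2m_0}\lessapprox n\kappa^2 .$$
On $\mathcal E$, parts (a) and (c) of Lemma 2 give $\|(I-S)DAY/m_0\|_F^2\lessapprox nk\nu^2$. Part (c) is uniform in $Z$, so the dependence between $S$ and $Y$ is harmless. By (9),
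$$\mathbb E[T_1\mathbf 1_{\mathcal E}]\lessapprox\kappa\rho(W)+\kappa^2. \tag{10}$$

### A.3 Bounding $T_2$ (Gram term)

Let $H=AA^\top/m_0$ and $G=AQA^\top/m_0$. Both have entries in $[-1,1]$. With functions applied entrywise, let $\bar F$ have unit diagonal and agree with $f(G)+f'(G)\circ(H-G)$ elsewhere. Write $\mathbb E'$ and $\operatorname{Var}'$ for mean and variance over $\Omega^0,\dots,\Omega^L$ only. Then
$$F-\Theta_1\Theta_1^\top=\Theta_2\Theta_2^\top+\big(f(H)-\Theta\Theta^\top\big)+\big(\bar F-f(H)\big)+\big(\mathbb E'F-\bar F\big)+\big(F-\mathbb E'F\big). \tag{11}$$
The first term contributes at most $\zeta^2$ to $T_2$. For the others we use $\|M\|_{(k)}\le\min\{k\|M\|,\sqrt k\|M\|_F\}$.

**Sampling of the columns.** By Lemma 4(i), $f(\mathbb EH)=\Theta\Theta^\top$. Each entry of $H$ has variance at most $1/m_0$, and $f$ is Lipschitz. The expected contribution of the second term is $O(\sqrt{k/m_0})\lessapprox\kappa^2$.

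**Linearization.** Put $M=D(H-G)=DA(I-Q)A^\top/m_0$. Apply Lemma 2(c) with $Z$ equal to one column of $A^\top$. On $\mathcal E$, every column of $M$ then has norm $O(\ell\nu\sqrt n)$. By Taylor's theorem and the symmetry of $H-G$,
$$\big|[D(\bar F-f(H))D]_{ii'}\big|\lesssim|M_{ii'}|\,|M_{i'i}| .$$
Lemma 6 bounds the operator norm of this matrix by $O(\ell^2n\nu^2)$. The third term contributes $\lessapprox k\nu^2$.

**Truncation.** For $i\ne i'$, the variables $P^0_{ii'},\dots,P^L_{ii'}$ are independent under $\mathbb E'$. Their means are $H_{ii'},G_{ii'},\dots,G_{ii'}$. Hence
$$\mathbb E'F_{ii'}=\sum_{u=1}^Lc_u\big(G_{ii'}^u+uG_{ii'}^{u-1}(H_{ii'}-G_{ii'})\big).$$
Since $|c_u|\le(\pi/2)^u/u!$, this differs from $\bar F_{ii'}$ by $O(e^{-L})=O(1/m)$. The fourth term contributes $O(\sqrt k/m)\lesssim\kappa^2$.

The next lemma shows that the last term has expected contribution $\lessapprox\kappa^2$.

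**Lemma 3 (Variance after compression).** *On $\mathcal E$,*
$$\mathbb E'\|SD(F-\mathbb E'F)DS\|_F^2\lessapprox n^2\kappa^4/k.$$

*Proof.* Put $v_1=1/(pm_0)$ and $v_2=\nu^{-2}v_1^2$. Both are at most one, by (6) and (9). Let $A_i$ and $\Xi_i^s$ denote row $i$ of $A$ and of $\tilde A^s-A$. For $i\ne i'$ and $s\ge1$,
$$P^s_{ii'}-G_{ii'}=\frac{\Xi^s_iQA_{i'}^\top+A_iQ(\Xi^s_{i'})^\top+\Xi^s_iQ(\Xi^s_{i'})^\top}{m_0}.$$
The noise entries have variance at most $4/p$. Also $\|QA_i^\top\|^2\le m_0$ and $\|Q\|_F^2\le\nu^{-2}$. Therefore
$$\operatorname{Var}'P^s_{ii'}\lesssim v_1+v_2\lesssim1 .$$
For $s=0$, the same expansion holds with $I$ in place of $Q$. Its last term has at most $e_i$ nonzero summands. Using Lemma 2(a) and $\gamma/p^2\le\nu^2nm_0$, we get
$$\operatorname{Var}'P^0_{ii'}\lesssim v_1+\frac{e_i}{(pm_0)^2}\lesssim v_1+a_in\nu^2v_1 .$$

Consider $u$ independent variables with means in $[-1,1]$ and variances $s_1,\dots,s_u$, all but possibly the last bounded by $C$. The variance of their product is at most
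$$\prod_l(1+s_l)-1=\sum_ls_l\prod_{l'<l}(1+s_{l'})\le(1+C)^u\sum_ls_l .$$
Apply this to each product in (2) and add the standard deviations. The factorial decay of $c_u$ gives
$$\operatorname{Var}'F_{ii'}\lesssim v_1+v_2+a_in\nu^2v_1. \tag{12}$$

Let $\omega_i$ collect row $i$ of $\Omega^0,\dots,\Omega^L$. The conditional mean $\mathbb E'[F_{ii'}\mid\omega_i]$ is the polynomial (2) evaluated at the independent variables
$$H_{ii'}+\Xi_i^0A_{i'}^\top/m_0\qquad\text{and}\qquad G_{ii'}+\Xi^s_iQA_{i'}^\top/m_0,\quad 1\le s\le L.$$
Each has variance $O(v_1)$. By the same product bound, $\alpha_{ii'}:=\mathbb E'[F_{ii'}\mid\omega_i]-\mathbb E'F_{ii'}$ has variance $O(v_1)$. Set $\alpha_{ii}=0$.

Write $F-\mathbb E'F=\alpha+\alpha^\top+\beta$, which is the Hoeffding decomposition of each entry. The rows of $\alpha$ are independent and centered. The entries of $\beta$ belonging to distinct unordered pairs are uncorrelated, and their variances obey (12). With $r=\operatorname{tr}S$, it follows that
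$$\mathbb E'\|SD\alpha DS\|_F^2\le\sum_iS_{ii}\sum_{i'}\mathbb E'\alpha_{ii'}^2\lesssim rnv_1,$$
$$\mathbb E'\|SD\beta DS\|_F^2\le4\sum_{i<i'}\frac{S_{ii}S_{i'i'}}{a_ia_{i'}}\,\mathbb E'\beta_{ii'}^2\lesssim r^2(v_1+v_2+n\nu^2v_1).$$
Since $r\le\min\{n,\nu^{-2}\}$, the total is $O(n^2(\chi+\nu^{-2}\chi^2))$, where $\chi=\nu^{-2}v_1/n$. By (6) and (9),
$$\chi\le\frac k{\kappa^2pnm_0}\lessapprox\frac1{\kappa n_\vee}\le\frac{\kappa^4}k,\qquad\nu^{-2}\chi^2\lessapprox\frac{\kappa^6}k .$$
This proves the lemma. ∎

Combining the five contributions in (11) with (8), (9) and (10) gives
$$\mathbb E[\Delta^2\mathbf 1_{\mathcal E}]\lessapprox\zeta^2+\kappa\rho(W)+\kappa^2. \tag{13}$$

### A.4 Contraction and convergence

We first show that
$$\rho(W^+)\le6(\Delta+\tau). \tag{14}$$
Let $O$ attain the minimum in (8). Let $\theta_i'$ be row $i$ of $D^{-1}XOV^\top$, and put $\delta_i=\|\theta_i'-\theta_i\|$. For any $\delta>\Delta+\tau$ we have $\frac1n\sum_i\delta_i^2/a_i\le\delta^2$.

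Given a fresh $y$, consider $z=DXOV^\top y/\delta\in W^+$. Its coordinates are $z_i=(\xi+h)/w_i$, where
$$\xi=\theta_i^\top y,\qquad h=(\theta_i'-\theta_i)^\top y,\qquad w_i=\delta a_i .$$
The expected hinge loss of row $i$ is at most $2w_i+2\delta_i^2/w_i$, as the following two cases show.

- If $\delta_i\ge1/2$, the loss is at most $\mathbf 1\{|\xi|\le w_i\}+|h|/w_i$. Its mean is at most $w_i+2\delta_i^2/w_i$.
- If $\delta_i<1/2$, write $h=c\xi+h_\perp$ with $|c|\le1/2$ and $h_\perp$ independent of $\xi$. The loss is at most $(w_i+|h_\perp|-|\xi|/2)_+/w_i$. The density of $\xi$ is at most $1/2$, so the mean is at most $\mathbb E(w_i+|h_\perp|)^2/w_i\le2w_i+2\delta_i^2/w_i$.

Averaging over $i$ and using (7) gives $\rho(W^+)\le6\delta$, which proves (14).

Now (4) follows from (13), (14), $\zeta\le\tau$, $\rho\le1$ and $\mathbb P(\mathcal E^c)\lesssim\kappa$.

Put $\varepsilon=\tau+\kappa$ and $\rho_t=\mathbb E\rho(W_t)$. By (4) and Jensen's inequality, there is $1\le K\lessapprox1$ with
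$$\rho_{t+1}\le K\big(\varepsilon+\sqrt{\varepsilon\rho_t}\big).$$
Let $\bar\varepsilon=4K^2\varepsilon$. If $\bar\varepsilon\le1$, induction from $\rho_0=1$ gives $\rho_t\le\bar\varepsilon^{\,1-2^{-t}}$. Since $\bar\varepsilon\ge1/(n+m)$ and $2^T\ge\log_2(n+m)$, we obtain
$$\max\{\rho_{T-1},\rho_T\}\le4\bar\varepsilon\lessapprox\tau+\kappa. \tag{15}$$
This also holds trivially if $\bar\varepsilon>1$.

**Proof of Theorem 1.** Take $V$ to consist of the top $k$ right singular vectors of $\Theta$, so that $\tau=\tau_k$. Each half is predicted from a subspace independent of that half. Lemma 1 and (15) prove the bound.

To select $k$, first extract two independent masks of rate $q/2$. Run the algorithm on the first mask for every $k\le n_\wedge$, and return the completion with the fewest mistakes on the second. By Lemma 5, this costs a factor of two and an additive $O(\ell/(qnm))\lessapprox1/N$. For $k>n_\wedge$ the bound is trivial. ∎

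**Proof of Theorem 2.** Projection onto the unit ball does not increase the distance to $OV^\top\theta_i$. By Cauchy–Schwarz and (7), the average error is at most $\min\{2,\sqrt2\Delta\}$, where $\Delta$ refers to the last call. Apply (13) with $W=W_{T-1}$, and then (15). ∎

## Appendix B. Proof of Theorem 3 (Optimal Error)

### B.1 Upper bound

Let $x\sim \mathcal N(0,I_d)$. Since $\lambda_l^2\le1/3$, concavity gives $\log(1+2t\lambda_l^2)\ge3\lambda_l^2\log(1+2t/3)$ for $t\ge0$. Hence
$$\mathbb E\|\Lambda x\|^{-2}=\int_0^\infty\prod_l(1+2t\lambda_l^2)^{-1/2}\,dt\le\int_0^\infty(1+2t/3)^{-3/2}\,dt=3. \tag{16}$$
Inserting the square of the $l$-th coordinate of $x$ into the expectation multiplies the integrand by $(1+2t\lambda_l^2)^{-1}\le1$. The unit rows $\theta_i=\Lambda x_i/\|\Lambda x_i\|$ therefore satisfy
$$\mathbb E\tau_k^2\le3\sum_{l>k}\lambda_l^2 .$$
The minimizing $k$ in $\varepsilon_*$ satisfies $k\le N\varepsilon_*$, so the assumption on $m$ gives $(k/m)^{1/5}\le\varepsilon_*$. Apply Theorem 1 conditionally on the rows.

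### B.2 Lower bound

By the symmetry of (5), assume $n\le m$. Fix an entry $(i,j)$ and condition on its being unobserved, which has probability at least $1/2$. Put $w=\Lambda y_j$. We give the estimator side information under which $w$ has a Gaussian posterior.

**Choice of scale.** Let $h=C_1\ell\ge1$, with $C_1$ a large constant. For $\beta>0$, put
$$v_l=\min\{\lambda_l^2/2,\beta^2\},\qquad s^2=\sum_lv_l .$$
The ratio $s/\beta^2$ is continuous and ranges over $(0,\infty)$, so we may choose $\beta$ with $s=20hN\beta^2$. If $k=|\{l:\lambda_l^2>2\beta^2\}|$, then
$$s^2=k\beta^2+\frac12\sum_{l>k}\lambda_l^2 .$$
It follows that
$$\varepsilon_*\lesssim hs,\qquad s^2\ge2\beta^2,\qquad s\ge\frac1{10hN}. \tag{17}$$
Indeed, for $k\ge1$ the first bound follows from $k/N\le20hs$ and $\sum_{l>k}\lambda_l^2\le2s^2$. For $k=0$ it follows from $s^2=1/2$ and $\varepsilon_*\le2$. The second bound is immediate for $k\ge2$. For $k\le1$ it follows from $s^2\ge1/3$ and $\beta^2\le s/20$. The third bound restates the second.

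**Side information.** Write $w=w_0+w_1$, where $w_0$ and $w_1$ are independent centered Gaussians with diagonal covariances $(\lambda_l^2-v_l)_l$ and $(v_l)_l$. Let $\mathcal G$ consist of:

- the mask, all row vectors, all column vectors other than $y_j$, and $w_0$;
- the real value $x_{i'}^\top w$ for each observed $(i',j)$ with $|x_{i'}^\top w_0|\le hs$.

Each $x_{i'}^\top w_1$ has sub-exponential norm $O(s)$. Except with probability $2Ne^{-ch}$, all other observed signs in column $j$ thus equal $\operatorname{sign}(x_{i'}^\top w_0)$. So every estimator agrees with a $\mathcal G$-measurable one outside an event of that probability.

Let $Z$ be the number of revealed real values. By (16), $\mathbb E\|w_0\|^{-1}\le\sqrt6$, and so $\mathbb EZ\le\sqrt6\,Nhs$. Hence $\beta^2\mathbb EZ\le s^2/8$, and Markov's inequality gives
$$\mathbb P(Z\beta^2\le s^2/4)\ge1/2. \tag{18}$$

Given $\mathcal G$, the vector $w$ is Gaussian with a covariance $\Gamma\preceq\operatorname{diag}(v_l)\preceq\beta^2I$. The difference $\operatorname{diag}(v_l)-\Gamma$ has rank at most $Z$. Therefore $\operatorname{tr}\Gamma\ge s^2-Z\beta^2$.

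**Bayes error.** Let $w'$ be a conditionally independent copy of $w$ given $\mathcal G$. The posterior does not depend on $x_i$, so $x_i$ is independent of $(w,w')$. Since $\min\{a,1-a\}\ge a(1-a)$, every $\mathcal G$-measurable prediction of $A_{ij}$ errs with probability at least
$$\frac12\,\mathbb P\big(\operatorname{sign}(x_i^\top w)\ne\operatorname{sign}(x_i^\top w')\big)=\frac{\mathbb E\angle(w,w')}{2\pi}\ge\frac1{2\pi}\,\mathbb E\frac{\|w'_\perp\|}{\|w'\|},$$
where $w'_\perp$ is the component of $w'$ orthogonal to $w$.

Given $\mathcal G$ and $w$, the vector $w'_\perp$ is Gaussian. On the event in (18), its covariance has trace at least $s^2-(Z+1)\beta^2\ge s^2/4$. By Lemma 4(iv), $\|w'_\perp\|^2\ge s^2/8$ with probability at least $1/24$. Also $\mathbb P(\|w'\|>7)\le1/49$, because $\mathbb E\|w'\|^2=1$. The Bayes error is therefore at least $c's$ for a universal $c'>0$.

By (17), a sufficiently large $C_1$ makes $2Ne^{-ch}\le c's/2$. Averaging over the entries gives $\mathbb E\operatorname{err}\gtrsim s\gtrsim\varepsilon_*/\ell$.

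### B.3 The graph model

In an eigenbasis of $\Sigma$, the graph has the form $A_{ij}=\operatorname{sign}(x_i^\top\Lambda x_j)$ with standard Gaussian $x_i$. The lower bound is the same argument, with every vertex except $j$ revealed.

For the upper bound, choose $O(\log n)$ bipartitions, with both sides of size at least $n/3$, that together separate every pair. Independent uniform bipartitions have this property with high probability. Each defines an instance of (5) in which $N$ and $m$ change by constant factors. Predict each pair using the first bipartition that separates it. Summing the errors costs a factor $O(\log n)$. ∎

## Appendix C. Technical Lemmas

**Lemma 4 (Standard facts).**

*(i) For unit vectors $\theta,\theta'$ and $y\sim \mathcal N(0,I)$,*
$$\mathbb E[\operatorname{sign}(\theta^\top y)\,y]=\sqrt{2/\pi}\,\theta,\qquad\mathbb E[\operatorname{sign}(\theta^\top y)\operatorname{sign}(\theta'^\top y)]=\frac2\pi\arcsin(\theta^\top\theta').$$

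*(ii) (Chernoff.) A binomial variable $Z$ satisfies $Z+\ell\asymp\mathbb EZ+\ell$ with probability at least $1-2(n+m)^{-4}$.*

*(iii) (Matrix Bernstein [20].) Consider a matrix of size at most $n\times m$ with independent centered entries bounded by $b$. If the variances sum to at most $v^2$ in every row and column, its operator norm is $O(v\sqrt\ell+b\ell)$ with probability at least $1-(n+m)^{-3}$.*

*(iv) (Paley–Zygmund.) A Gaussian vector $\xi$ with any mean has $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. Hence $\mathbb P(\|\xi\|^2\ge\frac12\mathbb E\|\xi\|^2)\ge1/12$.*

**Lemma 5 (Selection).** *Let $\mathcal F$ be a fixed family of subsets of a finite set, and let $\Omega$ be a Bernoulli$(p)$ sample of that set. Any choice $\hat E\in\mathcal F$, possibly depending on $\Omega$, satisfies*
$$\mathbb E|\hat E|\le\frac2p\big(\mathbb E|\hat E\cap\Omega|+\log|\mathcal F|\big).$$

*Proof.* Since $1-e^{-1}\ge1/2$, each fixed $E$ has $\mathbb E\exp(p|E|/2-|E\cap\Omega|)\le1$. Jensen's inequality gives $\mathbb E\max_{E\in\mathcal F}(p|E|/2-|E\cap\Omega|)\le\log|\mathcal F|$. ∎

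**Lemma 6 (Entrywise products).** *If $|K_{ii'}|\le|M_{ii'}||M_{i'i}|$ and every column of $M$ has norm at most $c$, then $\|K\|\le c^2$.*

*Proof.* For unit vectors $u,v$, Cauchy–Schwarz gives
$$|u^\top Kv|\le\Big(\sum_{i,i'}u_i^2M_{i'i}^2\Big)^{1/2}\Big(\sum_{i,i'}v_{i'}^2M_{ii'}^2\Big)^{1/2}\le c^2. \qquad∎$$

**Lemma 7 (Factor recovery without an eigengap).** *Let $B$ be symmetric, let $X_0\in\mathbb R^{n\times k}$ with $k\le n$, and put $\eta=\|B-X_0X_0^\top\|_{(k)}$. The matrix $X$ obtained from $B$ in Step 5 of Algorithm 1 satisfies*
$$\min_{O\in O(k)}\|XO-X_0\|_F^2\le8\eta .$$

*Proof.* Let $\Pi$ project onto the top $k$ eigenvectors of $B$. Let $\Pi_0$ be a rank-$k$ orthogonal projector with $\Pi_0X_0=X_0$. Then
$$\|X_0\|_F^2-\eta\le\operatorname{tr}(\Pi_0B)\le\operatorname{tr}(\Pi B)\le\|\Pi X_0\|_F^2+\eta,$$
so $\|(I-\Pi)X_0\|_F^2\le2\eta$.

Put $X_1=\Pi X_0$. We have $\|\Pi B\Pi-X_1X_1^\top\|_*\le\eta$. The negative part of $\Pi B\Pi$ therefore has nuclear norm at most $\eta$, and $\|XX^\top-X_1X_1^\top\|_*\le2\eta$.

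Let $R=(XX^\top)^{1/2}$ and $R_1=(X_1X_1^\top)^{1/2}$. Since $\|X^\top X_1\|_*=\|RR_1\|_*\ge\operatorname{tr}(RR_1)$,
$$\min_O\|XO-X_1\|_F^2=\|X\|_F^2+\|X_1\|_F^2-2\|X^\top X_1\|_*\le\|R-R_1\|_F^2 .$$
The Powers–Størmer inequality [16] states that $\|R-R_1\|_F^2\le\|R^2-R_1^2\|_*$ for positive semidefinite $R,R_1$. The right side is at most $2\eta$. The triangle inequality completes the proof. ∎
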